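# A Short Proof of the Characterizations of Uniformly Convex and Uniformly Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ.** — Nous donnons une preuve courte du théorème d'Azé et Penot sur l'équivalence de huit formes de la lissité uniforme d'une fonction convexe propre s.c.i. sur un espace de Banach réel et de la convexité uniforme de sa conjuguée. Une seule inégalité, tirée du lemme de Brøndsted–Rockafellar, fournit les deux inégalités de convexité, sans étude préalable des domaines.

**ABSTRACT.** — We give a short proof of the theorem of Azé and Penot on the equivalence of eight forms of uniform smoothness of a proper l.s.c. convex function on a real Banach space and of uniform convexity of its conjugate. One inequality, drawn from the Brøndsted–Rockafellar lemma, yields both convexity inequalities, with no prior study of the domains.

**KEY-WORDS:** Uniform convexity, uniform smoothness, conjugacy, subdifferential, Fenchel–Young gap.

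**AMS Classification:** 46N10, 47H05, 49N15.

## 1. Introduction

The duality between smoothness and rotundity goes back, for norms, to Šmulyan [9]. For convex functions it was developed by Asplund [2], Asplund and Rockafellar [3], Vladimirov, Nesterov and Chekanov [10] and Zălinescu [12]. Azé and Penot [4, Theorem 4.10] proved that, for a proper l.s.c. convex function $f$ on an arbitrary Banach space, uniform smoothness of $f$ and uniform convexity of $f^*$ can each be expressed in four equivalent ways:

- (1) by comparing the function with its chords,
- (2) by comparing it with its affine supports,
- (3) by estimating $\langle x_0-x_1,y_0-y_1\rangle$ on the subdifferential,
- (4) by comparing $|x_0-x_1|$ with $|y_0-y_1|$ on the subdifferential.

The difficulty is to return from (4) to (1), since (4) says nothing about points where there is no subgradient. In [4] one first shows that $f$ is finite everywhere, using maximal monotonicity, the Bishop–Phelps theorem and weak* compactness. One then passes through (3) and (2) to (1), and reaches $f^*$ by a separate duality theorem. Duality and subdifferential characterizations are also separate theorems in the later account [13, Section 3.5]. The direct proofs in [7, Section 3.1] and [11, Theorem 3.1] concern finite-valued functions and power-type moduli, and also reach (1) through (2).

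We replace this whole passage by one step. We apply the Brøndsted–Rockafellar lemma [5] twice at the same point, with radii $tr$ and $(1-t)r$. In the resulting inequality, a supremum over the primal variable gives the uniform convexity of $f^*$, and a supremum over the dual variables gives the uniform smoothness of $f$. The remaining implications take a few lines each. We include the classical proof of the lemma, so that only completeness and the Hahn–Banach theorem are taken for granted.

The closest argument known to us is that of Aragón Artacho and Geoffroy [1, Theorem 2.1], where one application of Ekeland's principle turns subregularity of a subdifferential into quadratic growth. The idea that two almost supporting functionals at the same point must be close is Šmulyan's. We have not met the weighted two-point estimate of Section 3 elsewhere. The implications of Section 4 are standard, and their sources are given there.

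The proof also works for two spaces in metric duality, when $f$ is l.s.c. for the weak topology of the pairing and subgradients are taken in the full dual spaces. It therefore covers the four numbered assertions of [4, Theorem 3.8]. Section 5 treats a supplementary clause of that theorem, which needs an extra hypothesis. Section 6 collects the implications in a table.

## 2. The Eight Assertions and Two Classical Lemmas

Let $X,Y$ be real Banach spaces in *metric duality*: a bilinear pairing $\langle\cdot,\cdot\rangle$ embeds $Y$ isometrically in $X^*$ and $X$ isometrically in $Y^*$. Let $f:X\to\mathbb R\cup\{+\infty\}$, $f\not\equiv+\infty$, be the supremum of a nonempty family of functions $\langle\cdot,y\rangle+c$ with $y\in Y$, $c\in\mathbb R$. Let $g$ be its conjugate on $Y$. Then $f$ and $g$ are proper, convex and l.s.c., and

$$g(y)=\sup_{x\in X}\big(\langle x,y\rangle-f(x)\big),\qquad f(x)=\sup_{y\in Y}\big(\langle x,y\rangle-g(y)\big).$$

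The main case is $Y=X^*$, where by the Hahn–Banach theorem $f$ is an arbitrary proper l.s.c. convex function. We identify the subdifferentials with their graphs $\partial f\subset X\times X^*$ and $\partial g\subset Y\times Y^*$. The *Fenchel–Young gap* is

$$D(x,y)=f(x)+g(y)-\langle x,y\rangle\ge0 .$$

As in [4], a nondecreasing $\varphi:\mathbb R_+\to[0,+\infty]$ with $\varphi(0)=0$ is called

- a *gage* if $\varphi(r)>0$ for $r>0$,
- a *modulus* if $\varphi(r)\to0$ as $r\downarrow0$,
- a *hypermodulus* if $\varphi(r)/r\to0$ as $r\downarrow0$,
- *starshaped* if $\varphi(r)/r$ is nondecreasing for $r>0$.

We write $x_t=(1-t)x_0+tx_1$ and $y_t=(1-t)y_0+ty_1$ for $t\in\,]0,1[$; the cases $t=0,1$ below would be trivial. The assertions to be compared are the following.

**(1)** For some hypermodulus $\sigma$, all $x_0,x_1\in X$ and all $t$,
$$(1-t)f(x_0)+tf(x_1)\le f(x_t)+t(1-t)\sigma(|x_0-x_1|).$$

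**(1\*)** For some starshaped gage $\rho$, all $y_0,y_1\in Y$ and all $t$,
$$g(y_t)+t(1-t)\rho(|y_0-y_1|)\le(1-t)g(y_0)+tg(y_1).$$

**(2)** For some hypermodulus $\eta$, all $(x_0,y_0)\in\partial f$ and all $x\in X$,
$$f(x)\le f(x_0)+\langle x-x_0,y_0\rangle+\eta(|x-x_0|).$$

**(2\*)** For some gage $\gamma$, all $(y_0,x_0)\in\partial g$ and all $y\in Y$,
$$g(y)\ge g(y_0)+\langle x_0,y-y_0\rangle+\gamma(|y-y_0|).$$

**(3)** $\operatorname{dom}f=X$ and, for some hypermodulus $\kappa$ and all $(x_0,y_0),(x_1,y_1)\in\partial f$,
$$\langle x_0-x_1,y_0-y_1\rangle\le\kappa(|x_0-x_1|).$$

**(3\*)** For some starshaped gage $\delta$ and all $(y_0,x_0),(y_1,x_1)\in\partial g$,
$$\langle x_0-x_1,y_0-y_1\rangle\ge\delta(|y_0-y_1|).$$

**(4)** For some modulus $\mu$ and all $(x_0,y_0),(x_1,y_1)\in\partial f$,
$$|y_0-y_1|\le\mu(|x_0-x_1|).$$

**(4\*)** $\operatorname{dom}f=X$ and, for some gage $\lambda$ and all $(x_0,y_0),(x_1,y_1)\in\partial f$,
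$$\lambda(|y_0-y_1|)\le|x_0-x_1|.$$

From now on $T$ denotes either $\partial f\subset X\times X^*$ or $(\partial g)^{-1}\subset Y^*\times Y$.

**LEMMA 2.1** (Brøndsted–Rockafellar [5]). — *For $x\in\operatorname{dom}f$, $y\in\operatorname{dom}g$ and $a>0$ there is $(x',y')\in T$ with*
$$|x'-x|\le a,\qquad |y'-y|\le D(x,y)/a .$$

*Proof* (the usual one, through Ekeland's principle [6]). — If $D(x,y)=0$, then $(x,y)\in T$. Otherwise write $D(x,y)=ab$ with $b>0$. The claim is symmetric in $(f,a)$ and $(g,b)$, so we may take $T=\partial f$. The function $\varphi=f-\langle\cdot,y\rangle$ satisfies $\varphi(x)=\inf\varphi+ab$. For $u\in\operatorname{dom}f$ let
$$S(u)=\{v:\varphi(v)+b|v-u|\le\varphi(u)\}.$$
This set is closed and contains $u$, and $S(v)\subset S(u)$ whenever $v\in S(u)$.

Starting from $u_0=x$, choose $u_{n+1}\in S(u_n)$ with $\varphi(u_{n+1})\le\inf_{S(u_n)}\varphi+2^{-n}$. Then $S(u_{n+1})$ lies within $2^{-n}/b$ of $u_{n+1}$. By completeness the sets $S(u_n)$ have exactly one common point $x'$, and $S(x')=\{x'\}$. Since $x'\in S(x)$, we have $|x'-x|\le a$. Since $S(x')=\{x'\}$, we have $\varphi\ge\varphi(x')-b|\cdot-x'|$. The Hahn–Banach theorem puts a continuous affine function between these two functions. Its linear part $w$ satisfies $|w|\le b$ and $(x',y+w)\in\partial f$. □

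The second lemma is the usual inversion of a modulus (cf. [4, Proposition 4.8]).

**LEMMA 2.2.** — *The following properties are equivalent:*

*(a) for some modulus $\mu$, $|y_0-y_1|\le\mu(|x_0-x_1|)$ for all $(x_0,y_0),(x_1,y_1)\in T$;*

*(b) for some gage $\lambda$, $\lambda(|y_0-y_1|)\le|x_0-x_1|$ for all $(x_0,y_0),(x_1,y_1)\in T$.*

*Proof.* — Given $\mu$, take $\lambda(s)=\inf\{r\ge0:\mu(r)\ge s\}$. It is positive for $s>0$, because $\mu<s$ near $0$. Given $\lambda$, take $\mu(r)=\sup\{s\ge0:\lambda(s)\le r\}$. It is at most $\varepsilon$ when $r<\lambda(\varepsilon)$. □

When these properties hold we say that $T$ is *uniformly continuous*, with modulus $\mu$.

## 3. From Uniform Continuity to Both Convexity Inequalities

The next proposition is the heart of the proof. It assumes nothing about the size of the domains of $f$, $g$ or $T$.

**PROPOSITION 3.1.** — *If $T$ is uniformly continuous with modulus $\mu$, then (1) and (1\*) hold with*
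$$\sigma(r)=r\mu(r),\qquad \rho(s)=\sup_{r>0}\big(rs-\sigma(r)\big).$$

*Proof.* — Clearly $\sigma$ is a hypermodulus, $\rho(0)=0$, and $\rho(s)$ and $\rho(s)/s$ are nondecreasing. Choosing $r$ with $\mu(r)<s$ shows that $\rho(s)>0$ for $s>0$. So $\rho$ is a starshaped gage.

Let $x\in\operatorname{dom}f$, $y_0,y_1\in\operatorname{dom}g$, $t\in\,]0,1[$, and let $r>0$ satisfy $\mu(r)<+\infty$. Apply Lemma 2.1 to $(x,y_0)$ with $a=tr$, and to $(x,y_1)$ with $a=(1-t)r$. We get $(x_0',y_0'),(x_1',y_1')\in T$ with $|x_0'-x_1'|\le r$, hence $|y_0'-y_1'|\le\mu(r)$. By the triangle inequality,
$$|y_0-y_1|\le\mu(r)+\frac{D(x,y_0)}{tr}+\frac{D(x,y_1)}{(1-t)r}.$$
Multiplying by $t(1-t)r$ and expanding $D$, we obtain
$$\langle x,y_t\rangle-f(x)+t(1-t)\big(r|y_0-y_1|-\sigma(r)\big)\le(1-t)g(y_0)+tg(y_1).\tag{3.1}$$
The supremum over $x$ and $r$ is (1\*).

To prove (1), put $r=|x_0-x_1|$. We may assume $r>0$, $\sigma(r)<+\infty$ and $x_t\in\operatorname{dom}f$, the other cases being trivial. As in [4, Proposition 2.6] we use the identity
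$$(1-t)\langle x_0,y_0\rangle+t\langle x_1,y_1\rangle=\langle x_t,y_t\rangle+t(1-t)\langle x_0-x_1,y_0-y_1\rangle .$$
Since $\langle x_0-x_1,y_0-y_1\rangle\le r|y_0-y_1|$, inequality (3.1) at $x=x_t$ gives
$$(1-t)\big(\langle x_0,y_0\rangle-g(y_0)\big)+t\big(\langle x_1,y_1\rangle-g(y_1)\big)\le f(x_t)+t(1-t)\sigma(r).$$
The supremum over $y_0,y_1\in\operatorname{dom}g$ is (1). □

## 4. Subdifferential Inequalities and the Main Theorem

What remains is routine. The first two steps of the next proof follow [4, Lemma 2.3 and Proposition 4.3]; for the midpoint argument see also [11, Lemma 2.4]. The third step adapts a standard computation from [13, Theorem 3.5.6], as presented in [7] and [11].

**PROPOSITION 4.1.** — *One has (1) ⇒ (3) ⇒ (2) ⇒ (4).*

*Proof.* — (1) ⇒ (3). With $t=1/2$, assertion (1) reads
$$f(x+h)+f(x-h)\le2f(x)+\tfrac12\sigma(2|h|).$$
As $\sigma$ is finite near $0$, the nonempty set $\operatorname{dom}f$ contains a ball of fixed radius around each of its points. Hence $\operatorname{dom}f=X$. For $(x_0,y_0),(x_1,y_1)\in\partial f$, take $x=x_0$, $h=x_1-x_0$ and use $f(x_0-h)\ge f(x_0)-\langle h,y_0\rangle$ to get
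$$f(x_1)\le f(x_0)+\langle x_1-x_0,y_0\rangle+\tfrac12\sigma(2|x_1-x_0|).$$
We need the opposite sign for the pairing, so we apply the same reasoning at the points $x_1+h$ and $x_0-h$:
$$\begin{aligned}\langle h,y_1-y_0\rangle&\le f(x_1+h)-f(x_1)+f(x_0-h)-f(x_0)\\&=\big[f(x_1+h)+f(x_0)-2f(x_1)\big]+\big[f(x_1)+f(x_0-h)-2f(x_0)\big]\le\sigma(2|h|).\end{aligned}$$
This is (3) with $\kappa(r)=\sigma(2r)$.

(3) ⇒ (2). Let $(x_0,y_0)\in\partial f$ and $x\ne x_0$. Since $x\in\operatorname{dom}f$, Lemma 2.1, with any fixed $y\in\operatorname{dom}g$ and $a=1/n$, gives $(u_n,v_n)\in\partial f$ with $u_n\to x$. For large $n$,
$$f(u_n)\le f(x_0)+\langle u_n-x_0,v_n\rangle\le f(x_0)+\langle u_n-x_0,y_0\rangle+\kappa(2|x-x_0|).$$
Lower semicontinuity yields (2) with $\eta(r)=\kappa(2r)$.

(2) ⇒ (4). Let $(x_0,y_0),(x_1,y_1)\in\partial f$, $u>|x_0-x_1|$ and $|h|\le u$. Then
$$f(x_1)+\langle h,y_1\rangle\le f(x_1+h)\le f(x_0)+\langle x_1+h-x_0,y_0\rangle+\eta(2u)\le f(x_1)+\langle h,y_0\rangle+\eta(2u).$$
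Hence $|y_1-y_0|\le\eta(2u)/u$, and (4) holds with the modulus $\mu(r)=\inf_{u>r}\eta(2u)/u$. □

The dual chain is classical as well ([10], [12], [4]).

**PROPOSITION 4.2.** — *One has (1\*) ⇒ (2\*) ⇒ (3\*), and (3\*) implies that $(\partial g)^{-1}$ is uniformly continuous.*

*Proof.* — (1\*) ⇒ (2\*). For $(y_0,x_0)\in\partial g$ and $y_1\in\operatorname{dom}g$,
$$t\langle x_0,y_1-y_0\rangle\le g(y_t)-g(y_0)\le t\big(g(y_1)-g(y_0)\big)-t(1-t)\rho(|y_1-y_0|).$$
Dividing by $t$ and letting $t\downarrow0$ gives (2\*) with $\gamma=\rho$.

(2\*) ⇒ (3\*). Let $0<u\le s=|y-y_0|$. Applying (2\*) at $y_0+(u/s)(y-y_0)$ and using the convexity of $g$, we get
$$s\gamma(u)/u\le g(y)-g(y_0)-\langle x_0,y-y_0\rangle .$$
So we may replace $\gamma$ by the starshaped gage $s\mapsto s\sup_{0<u\le s}\gamma(u)/u$. Adding the inequalities (2\*) for $(y_0,x_0)$ at $y_1$ and for $(y_1,x_1)$ at $y_0$ then gives (3\*) with $\delta=2\gamma$.

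Finally, (3\*) gives $\delta(|y_0-y_1|)\le|x_0-x_1|\,|y_0-y_1|$. Thus Lemma 2.2(b) holds for $(\partial g)^{-1}$ with the gage $\lambda(s)=\delta(s)/s$, $\lambda(0)=0$. □

**THEOREM 4.3** (Azé–Penot [4, Theorem 4.10] when $Y=X^*$). — *Let $X,Y,f,g$ be as in Section 2; for instance, let $f$ be any proper l.s.c. convex function on a real Banach space $X$, with $Y=X^*$ and $g=f^*$. Then (1), (2), (3), (4), (1\*), (2\*), (3\*), (4\*) are equivalent. In (2\*) one may require $\gamma$ to be starshaped.*

*Proof.* — Proposition 3.1 with $T=\partial f$ gives (4) ⇒ (1\*). Proposition 4.2, followed by Proposition 3.1 with $T=(\partial g)^{-1}$, gives (1\*) ⇒ (2\*) ⇒ (3\*) ⇒ (1); the first of these steps produces a starshaped $\gamma$. Proposition 4.1 closes the cycle. By Lemma 2.2, (4\*) says that (4) holds and $\operatorname{dom}f=X$. The latter condition is part of (3), so it follows from (4). □

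## 5. Application to Restricted Subdifferentials

This section is not needed for Theorem 4.3. Let $\partial_Yf=\{(x,y)\in X\times Y:D(x,y)=0\}$ and $\partial_Xg=(\partial_Yf)^{-1}$. Theorem 3.8 of [4] also states that $\partial f$ and $\partial g$ may be replaced by these smaller sets in (2) and (2\*). This holds in the two usual situations.

**COROLLARY 5.1.** — *If $Y=X^*$ or $X=Y^*$, then Theorem 4.3 remains true with $\partial_Yf$ and $\partial_Xg$ in place of $\partial f$ and $\partial g$.*

*Proof.* — The set $\partial_Yf$ equals $\partial f$ in the first case and $(\partial g)^{-1}$ in the second, so Lemma 2.1 applies to it. Apart from that lemma, our proofs use only the subgradient inequalities for $f$ and $g$, and both hold on $\partial_Yf$. □

For a general metric duality the replacement is not permissible. The signs in the following example come from the binary construction of Rado's graph [8].

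*Example 5.2.* — Let $X=Y=\ell^1$, and let $b_m(n)$ be the coefficient of $2^{m-1}$ in the binary expansion of $n$. Set
$$a_{mn}=a_{nm}=(1-1/n)(-1)^{b_m(n)}\quad(1\le m\le n),\qquad\langle x,y\rangle=\sum_{m,n}a_{mn}x_my_n .$$
Since $|a_{mn}|<1$, we have $|\langle x,y\rangle|<|x||y|$ for $x,y\neq0$. Given $x$ and $N$, there are arbitrarily large $n$ whose first $N$ digits match the signs of $x_1,\dots,x_N$. For such $n\ge N$, the unit vector $e_n$ satisfies
$$\langle x,e_n\rangle\ge(1-1/n)\sum_{m\le N}|x_m|-\sum_{m>N}|x_m|.$$
The pairing is symmetric, so it is a metric duality.

The functions $f=\frac12|\cdot|^2$ and $g=\frac12|\cdot|^2$ are conjugate to each other, and
$$D(x,y)=\tfrac12(|x|-|y|)^2+|x||y|-\langle x,y\rangle$$
vanishes only at $(0,0)$. The restricted forms of (2) and (2\*) therefore hold with $\eta(r)=\gamma(r)=r^2/2$. But (1\*) fails, because $g$ is constant on $[e_1,e_2]$.

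The example concerns only this supplementary clause. The four numbered assertions of [4, Theorem 3.8] are equivalent by Theorem 4.3.

## 6. Summary and Comments

The proof is organized as one cycle:
$$(4^*)\iff(4)\Rightarrow(1^*)\Rightarrow(2^*)\Rightarrow(3^*)\Rightarrow(1)\Rightarrow(3)\Rightarrow(2)\Rightarrow(4).$$

| Step | Correspondence | Proposition |
|---|---|---|
| $T$ uniformly continuous ⇒ (1), (1\*) | $\sigma(r)=r\mu(r)$, $\rho(s)=\sup_{r>0}r(s-\mu(r))$ | 3.1 |
| (1) ⇒ (3) | $\kappa(r)=\sigma(2r)$ | 4.1 |
| (3) ⇒ (2) | $\eta(r)=\kappa(2r)$ | 4.1 |
| (2) ⇒ (4) | $\mu(r)=\inf_{u>r}\eta(2u)/u$ | 4.1 |
| (1\*) ⇒ (2\*) | $\gamma=\rho$ | 4.2 |
| (2\*) ⇒ (3\*) | $\delta=2\gamma$ for starshaped $\gamma$ | 4.2 |
| (3\*) ⇒ $(\partial g)^{-1}$ uniformly continuous | $\lambda(s)=\delta(s)/s$ | 4.2 |

The theorem asserts only the existence of these functions. We have not optimized them, and some entries are coarser than those of [4, Section 6].

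Completeness enters only through Lemma 2.1, which [4] also uses. Proposition 3.1 takes the place of the surjectivity results for maximal monotone operators, the passage from (2) to (1), and the global and pointwise duality results [4, Lemma 4.5 and Propositions 4.6, 3.7, 2.6, 3.2, 3.5]. The proof uses no differentiability, integration, Baire category or compactness, and it does not need the Vladimirov–Nesterov–Chekanov lemma on the gage of uniform convexity.
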